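\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\Gb}{\overline G}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\Oas}{O_{a.s.}}

\title{The uniform rate of local linear relative error regression\\ under censoring: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Bouhadjera and Ould Sa\"id (arXiv:2004.02466) asserts the uniform rate $O(h^3)+\Oas(\sqrt{\log n/(nh)})$ for the local linear relative error regression estimator with right censored data. That statement is false, so it cannot be proved at full strength. The bias is not of order $h^3$, and the hypotheses admit kernels for which the estimator is not uniformly consistent. We give counterexamples and a short, self-contained proof of a corrected theorem. Under an added condition met by the usual kernels, the stochastic term is as announced, while the bias is $o(h)$ in general and $O(h^2)$, with an explicit leading term, for a twice continuously differentiable regression function. If the second derivative does not vanish identically, the announced bound holds exactly when $nh^5=O(\log n)$.
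\end{abstract}

\begin{center}
\textbf{Table of contents}\\[4pt]
\begin{tabular}{l}
1. Introduction\\
2. The model\\
3. Hypotheses and main results\\
\quad 3.1. Comments on the Hypotheses\\
4. Counterexamples\\
5. Proofs and auxiliary results\\
6. Appendix\\
7. Conclusion
\end{tabular}
\end{center}

\section{Introduction}

Suppose that a positive response $T$ is to be predicted from a real covariate $X$. If errors are measured in proportion to the response, the natural loss is $\E[((T-\mu(X))/T)^2\mid X]$. Its minimizer, found by \citet{Park1998}, is the relative error regression function
\[
\mu(x)=\frac{\E[T^{-1}\mid X=x]}{\E[T^{-2}\mid X=x]}.
\]
For complete data, \citet{Jones2008} estimated $\mu$ by the local linear method of \citet{Fan1992} and computed the pointwise bias and variance. \citet{BO2020}, cited below as [BO], adapted this estimator to right censoring by means of Kaplan--Meier (KM) weights. For sample size $n$, bandwidth $h$ and a compact set $\CC$, their Theorem 3.1 states that
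\begin{equation}\label{claim}
\sup_{x\in\CC}|\widehat\mu(x)-\mu(x)|=O(h^3)+\Oas(\varepsilon_n),
\qquad \varepsilon_n:=\sqrt{\frac{\log n}{nh}}.
\end{equation}
The estimator is also the subject of the journal article \citet{BO2022}. We have not compared the statements of the two texts, and our comments concern the preprint only.

Two other works are close to ours. \citet{Dony2006} write the uncensored local linear estimator as a smooth function of five rescaled kernel sums, which they control by Talagrand's inequality and entropy bounds. We borrow that representation. \citet{Maillot2009} obtain exact uniform rates for kernel estimators with KM weights. They either truncate the response, or impose a tail condition together with a restriction on the bandwidth. The reason is that the KM estimator may converge slowly near the end of the support \citep[see][]{Chen1997}.

We do not prove \eqref{claim} under the hypotheses of [BO], because it is false. We prove the statement that has to replace it, and we deduce the bandwidths for which \eqref{claim} is nevertheless true. The proof is short for two reasons. First, the five sums are treated separately, so no product is expanded and no covariance is computed. Second, the error of a KM weight is bounded in terms of the number of individuals still at risk, and these bounds can be summed over the whole sample. The only concentration result needed is a form of Bernstein's inequality, proved in the Appendix.

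Section 2 recalls the estimator. Section 3 states the corrected theorem and reduces it to three propositions. Section 4 contains the counterexamples, and Section 5 proves the propositions.

\section{The model}

Let $(T,X)$ have a density $f_{T,X}$, let $f$ be the density of $X$, and put $r_\ell(x)=\int t^{-\ell}f_{T,X}(t,x)\,dt$. Thus $\mu=r_1/r_2$ wherever $f>0$. The censoring time $C$ is independent of $(T,X)$ and has survival function $\Gb(t)=\PP(C>t)$, which may be discontinuous. As in [BO], $T^{-1}$ is bounded, and the right endpoint $\tau_F$ of the law of $T$ is finite and satisfies $\Gb(\tau_F)>0$. We write these assumptions as
\begin{equation}\label{bounded}
0<\tau_0\le T\le\tau_F<\infty,\qquad g:=\Gb(\tau_F)>0 .
\end{equation}
Out of independent copies $(T_i,X_i,C_i)$, $1\le i\le n$, one observes $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\ind{T_i\le C_i}$. Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered values and $\delta_{(i)}$ their indicators. The estimator of $\Gb$ due to \citet{Kaplan1958}, and the true and estimated weights, are
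\begin{equation}\label{KM}
\Gb_n(t)=\prod_{i:\,Y_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big),
\qquad W_i=\frac{\delta_i}{\Gb(Y_i)},\qquad \widehat W_i=\frac{\delta_i}{\Gb_n(Y_i)} .
\end{equation}
Throughout, $0/0=0$. Given a kernel $K$, set $K_\gamma(u)=u^\gamma K(u)$, $\kappa_\gamma=\int K_\gamma$ and $U_i(x)=(X_i-x)/h$. For $\ell=1,2$ and $\gamma=0,1,2$, let
\[
\widehat S_{\ell,\gamma}(x)=\frac1{nh}\sum_{i=1}^n\widehat W_i\,T_i^{-\ell}K_\gamma(U_i(x)),
\qquad
\widetilde S_{\ell,\gamma}(x)=\frac1{nh}\sum_{i=1}^nW_i\,T_i^{-\ell}K_\gamma(U_i(x)).
\]
The first sum is observable, since $T_i=Y_i$ whenever $\widehat W_i\ne0$. The estimator is
\begin{equation}\label{estimator}
\widehat\mu(x)=\Phi(\widehat S(x)),\qquad
\Phi(S)=\frac{S_{2,2}S_{1,0}-S_{2,1}S_{1,1}}{S_{2,2}S_{2,0}-S_{2,1}^2}.
\end{equation}
Since $\E[W_i\mid T_i,X_i]=1$, we have
\begin{equation}\label{mean}
s_{\ell,\gamma}(x):=\E\widetilde S_{\ell,\gamma}(x)=\int K_\gamma(u)\,r_\ell(x+hu)\,du .
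\end{equation}

\begin{remark}
Formula \eqref{estimator} is the estimator as it is written in Section 5 of [BO], after cancelling a factor $h^2$ from the numerator and the denominator. In [BO], $\Gb_n$ is set to zero at $Y_{(n)}$, which divides by zero whenever the largest observation is uncensored. We keep the product \eqref{KM} at that point too.
\end{remark}

\section{Hypotheses and main results}

Fix a compact set $\CC\subset\{f>0\}$ and write $\|\varphi\|=\sup_{x\in\CC}|\varphi(x)|$. The assumptions of Section 2 are always in force. Hypotheses H1--H5 are those of [BO], and H6 is added.
\begin{itemize}
\item[\bf H1] $h=h_n\to0$ and $nh/\log n\to\infty$.
\item[\bf H2] $K$ is a bounded symmetric probability density with $\int|u|^3K(u)\,du<\infty$.
\item[\bf H3] $f$ is of class $C^1$.
\item[\bf H4] $r_1,\dots,r_4$ are of class $C^1$.
\item[\bf H5] $r_{\ell k}$ is of class $C^1$ for $\ell=1,2$ and all $k$ up to a given order $\nu$.
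\item[\bf H6]
\begin{itemize}
\item[\bf i.] There are $q\in(0,1]$ and a bounded nondecreasing function $V$ such that
\[
|K_\gamma(u)-K_\gamma(u')|\le|V(u)-V(u')|^q\qquad(u,u'\in\R,\ \gamma=0,1,2).
\]
\item[\bf ii.] Either $f$ is bounded, or $u^4K(u)\to0$ as $|u|\to\infty$.
\end{itemize}
\end{itemize}

\subsection{Comments on the Hypotheses}

The normalization $\int K=1$ does not affect $\widehat\mu$, and the moment conditions on $K^2$ listed in [BO] follow from H2. Of H3--H5 we use only that $f$ is continuous and that $r_1,r_2$ are $C^1$.

Some regularity of $K$ is indispensable, as Section \ref{s:kernel} shows. Hypothesis H6 follows from H2 whenever $K$ is nonincreasing on $[0,\infty)$. Indeed, for $\gamma=1,2$ the variation of $K_\gamma$ on $[0,\infty)$ is then at most $2\gamma\int_0^\infty u^{\gamma-1}K(u)\,du$. So one can take $q=1$, with $V$ the sum of the variation functions of $K_0,K_1,K_2$. Moreover $u^4K(u)\le16\int_{u/2}^ut^3K(t)\,dt\to0$ as $u\to\infty$. This covers the Gaussian and Epanechnikov kernels named in [BO]. Hypothesis H6 also holds for every compactly supported kernel that has bounded variation or is H\"older continuous. In the H\"older case, take $V$ linear on an interval containing the support and constant on each side of it.

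\begin{theorem}\label{main}
Under H1--H4 and H6,
\begin{equation}\label{rate1}
\|\widehat\mu-\mu\|=o(h)+\Oas(\varepsilon_n).
\end{equation}
If moreover $\mu$ is $C^2$ in a neighbourhood of $\CC$, then
\begin{equation}\label{rate2}
\Big\|\widehat\mu-\mu-\frac{\kappa_2}{2}h^2\mu''\Big\|=o(h^2)+\Oas(\varepsilon_n).
\end{equation}
\end{theorem}

\begin{cor}\label{cor}
Under H1--H4 and H6, the bound \eqref{claim} holds if $nh^3=O(\log n)$. If $\mu$ is $C^2$ near $\CC$, it holds if $nh^5=O(\log n)$, and this condition is necessary when $\|\mu''\|>0$.
\end{cor}

The corollary is immediate. Its two conditions mean $h=O(\varepsilon_n)$ and $h^2=O(\varepsilon_n)$ respectively. Conversely, \eqref{claim} and \eqref{rate2} together give $h^2\|\mu''\|=o(h^2)+O(\varepsilon_n)$.

The theorem follows from three propositions, in which $\ell=1,2$ and $\gamma=0,1,2$.

\begin{prop}\label{p:fluct}
Under H1--H3 and H6,
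\[
\|\widetilde S_{\ell,\gamma}-s_{\ell,\gamma}\|=\Oas(\varepsilon_n)
\qquad\text{and}\qquad
\Big\|\sum_{i=1}^n|K_\gamma(U_i)|\Big\|=\Oas(nh).
\]
\end{prop}

\begin{prop}\label{p:KM}
Under H1--H3 and H6, $\|\widehat S_{\ell,\gamma}-\widetilde S_{\ell,\gamma}\|=\Oas(\varepsilon_n)$.
\end{prop}

\begin{prop}\label{p:bias}
Under H1--H4 and H6, $\|s_{\ell,\gamma}-\kappa_\gamma r_\ell\|\to0$. Suppose also that, for some $\beta\in[1,2]$ and some bounded function $\theta$,
\begin{equation}\label{taylor}
\Delta(x,y):=\mu(x+y)-\mu(x)-y\mu'(x)=|y|^\beta\big(\theta(x)+o(1)\big)\qquad(y\to0),
\end{equation}
uniformly in $x\in\CC$. Then
\[
\Big\|\Phi(s)-\mu-h^\beta\theta\int|u|^\beta K(u)\,du\Big\|=o(h^\beta).
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
The vectors $(\kappa_\gamma r_\ell(x))_{\ell,\gamma}$, $x\in\CC$, form a compact set. Since $\kappa_0=1$ and $\kappa_1=0$, the denominator of $\Phi$ equals $\kappa_2r_2(x)^2>0$ there. Hence $\Phi$ is Lipschitz on a neighbourhood of this set. By the three propositions, almost surely for large $n$, that neighbourhood contains $s(x)$ and $\widehat S(x)$ for all $x\in\CC$. Therefore
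\begin{equation}\label{stoch}
\|\widehat\mu-\Phi(s)\|=\Oas(\varepsilon_n).
\end{equation}
As $\mu=r_1/r_2$ is $C^1$ near $\CC$, condition \eqref{taylor} holds with $\beta=1$ and $\theta=0$. This gives \eqref{rate1}. If $\mu$ is $C^2$, it holds with $\beta=2$ and $\theta=\mu''/2$. This gives \eqref{rate2}.
\end{proof}

\section{Counterexamples}

\subsection{Effect of curvature}\label{s:bias}

Let $X$ be standard normal, $\zeta$ uniform on $[-1,1]$ and $C$ uniform on $[5,6]$, all independent. For $1<\beta\le2$ put
\[
T=m(X)+\zeta,\qquad m(x)=2+|\sin(x-1)|^\beta .
\]
Then $1\le T\le4$, so \eqref{bounded} holds, nothing is censored, and all weights equal $1$. Each function $r_\ell(x)=\frac12f(x)\int_{-1}^1(m(x)+z)^{-\ell}dz$ is $C^1$, and is $C^\infty$ if $\beta=2$. Take $K(u)=\frac34(1-u^2)_+$ and $h=n^{-1/7}$. Hypotheses H1--H6 hold, and $\varepsilon_n=h^3\sqrt{\log n}$.

Direct integration gives
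\[
\mu=\psi\circ m,\qquad \psi(t)=\frac{t^2-1}{2}\log\frac{t+1}{t-1},\qquad\psi'(2)=2\log3-1>0 .
\]
Thus \eqref{taylor} holds on the compact set $\{1\}$ with $\theta(1)=2\log3-1$. By \eqref{stoch} and Proposition \ref{p:bias},
\[
\frac{\widehat\mu(1)-\mu(1)}{h^\beta}\longrightarrow(2\log3-1)\int|u|^\beta K(u)\,du>0\qquad\text{a.s.}
\]
For any $\CC$ containing $1$, the bound \eqref{claim} would make this limit zero. The case $\beta=2$ therefore refutes \eqref{claim} with $f$ and all the $r_\ell$ infinitely differentiable. Taking $\beta$ close to $1$ shows that, under H1--H6, the term $o(h)$ in \eqref{rate1} cannot be replaced by $O(h^{1+\alpha})$ for any $\alpha>0$.

\begin{remark}
The order $h^3$ comes from Proposition 3.4 of [BO]. In our notation, it asserts that the mean of $h^2(\widetilde S_{2,2}\widetilde S_{\ell,0}-\widetilde S_{2,1}\widetilde S_{\ell,1})$ is $r_\ell r_2+O(h^3)$. The diagonal terms of this double sum cancel, so its mean is $(1-1/n)h^2(s_{2,2}s_{\ell,0}-s_{2,1}s_{\ell,1})$, which tends to zero. In the proof given there, the constant $r_\ell(x)r_2(x)$ is moved inside an integral whose total mass is $\kappa_2h^2$ rather than $1$.
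\end{remark}

\subsection{Effect of an irregular kernel}\label{s:kernel}

Keep the same model, with $\CC=[1,2]$. Let $K$ be the uniform density on a symmetric, compact, nowhere dense set $A$ of positive measure, such as a fat Cantor set. Then H1--H5 hold. For any sample, the finite union $\bigcup_i(X_i-hA)$ is nowhere dense, so it misses some $x\in\CC$. At that point every $K(U_i(x))$ vanishes. Hence $\widehat\mu(x)=0$ by the convention $0/0=0$, which is also that of [BO], whereas $\mu(x)\ge1$. So $\|\widehat\mu-\mu\|\ge1$ for every $n$.

\subsection{Effect of the right endpoint}

The proof of Lemma 5.1 in [BO] uses the bound $\sup_{t\le\tau_F}|\Gb_n(t)-\Gb(t)|=\Oas(\sqrt{\log\log n/n})$. This does not follow from \eqref{bounded}. Let $\PP(T>t)=(2-t)^3$ on $[1,2]$, and let $C$ be uniform on $[0,3]$. With probability $(1-1/n)^n\to e^{-1}$, no $T_i$ lies in $[2-n^{-1/3},2]$. Then $\Gb_n$ is constant on this interval, and the supremum is at least $n^{-1/3}/6$. Lemma \ref{l:KM} below takes the place of that bound.

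\section{Proofs and auxiliary results}

Choose $\eta>0$ such that $f>0$ on the closed $\eta$-neighbourhood of $\CC$. By \eqref{bounded}, $r_\ell\le\tau_0^{-\ell}f$. For $\gamma=0,1,2$, uniformly in $x$,
\begin{equation}\label{tail}
\int_{|u|>\eta/h}|K_\gamma(u)|\,f(x+hu)\,du=o(h^{3-\gamma}).
\end{equation}
This follows from H2 and H6 ii, because the integral is at most each of
\[
(h/\eta)^{3-\gamma}\,(\sup f)\int_{|u|>\eta/h}|u|^3K(u)\,du
\qquad\text{and}\qquad
(h/\eta)^{4-\gamma}\,h^{-1}\sup_{|u|>\eta/h}u^4K(u).
\]
As $f$ is bounded on the $\eta$-neighbourhood of $\CC$, we also get
\begin{equation}\label{first}
\big\|\,\E|K_\gamma(U_1)|\,\big\|=O(h).
\end{equation}

\subsection*{Proof of Proposition \ref{p:fluct}}

Apply the next lemma first with $Z_i=g\tau_0^\ell W_iT_i^{-\ell}$ and $L=K_\gamma$, and then with $Z_i=1$ and $L=|K_\gamma|$. In view of \eqref{first}, this yields the two assertions. The lemma is the classical bracketing argument. For the use of conditions such as H6 i in kernel estimation, see \citet[Section 3.6]{Gine2016}.

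\begin{lemma}\label{l:grid}
Assume H1--H3 and H6. Let $(Z_i,X_i)$ be i.i.d.\ with $|Z_i|\le1$, let $L$ be $K_\gamma$ or $|K_\gamma|$, and put $R(x)=\sum_{i=1}^nZ_iL(U_i(x))$. Then $\|R-\E R\|=\Oas(\sqrt{nh\log n})$.
\end{lemma}

\begin{proof}
The function $\varphi(x)=\E V(U_1(x))$ is nonincreasing and bounded by $\sup|V|$. It is continuous because $X$ has a density and $V$ has countably many jumps. Hence the sets
\[
\{x\in\CC:\ j\le n^{1/q}\varphi(x)\le j+1\},\qquad j\in\mathbb Z,
\]
are compact and cover $\CC$, and $O(n^{1/q})$ of them are nonempty. Let $y$ and $z$ be the least and greatest points of one of them, and put
\[
D=\sum_{i=1}^n\big\{V(U_i(y))-V(U_i(z))\big\}^q .
\]
Jensen's inequality gives $\E D\le n(\varphi(y)-\varphi(z))^q\le1$. For $y\le x\le z$, H6 i gives $|R(x)-R(y)|\le D$, whence
\[
|R(x)-\E R(x)|\le|R(y)-\E R(y)|+|D-\E D|+2 .
\]
Both $R(y)$ and $D$ are sums of independent, uniformly bounded terms. Their variances are $O(nh)$ by \eqref{first} and $O(\E D)=O(1)$, respectively. Apply Lemma \ref{l:bern} to each, with $v=nh$, $p=2+1/q$ and $b$ a large constant. The right-hand side is then at most a fixed multiple of $\sqrt{nh\log n}$ for all the sets at once, outside an event of probability $O(n^{-2})$. The Borel--Cantelli lemma concludes the proof.
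\end{proof}

\subsection*{Proof of Proposition \ref{p:KM}}

By H6 i and Proposition \ref{p:fluct}, there is almost surely a finite $c_0$ such that, for large $n$ and all $x\in\CC$, the numbers $\alpha_i=T_i^{-\ell}|K_\gamma(U_i(x))|/c_0$ satisfy $\alpha_i\le1$ and $\sum_i\alpha_i\le nh$. Since
\[
|\widehat S_{\ell,\gamma}(x)-\widetilde S_{\ell,\gamma}(x)|\le\frac{c_0}{nh}\sum_{i=1}^n\alpha_i|\widehat W_i-W_i|,
\]
it suffices to apply the following lemma with $v=nh$.

\begin{lemma}\label{l:KM}
There is a constant $c$, depending only on $g$, such that almost surely, for all large $n$,
\[
\sum_{i=1}^n\alpha_i|\widehat W_i-W_i|\le c\sqrt{v\log n}
\]
simultaneously for all $v\ge\log n$ and all $\alpha\in[0,1]^n$ with $\sum_i\alpha_i\le v$.
\end{lemma}

Step 1 of the proof is a discrete form of the martingale property of $\Gb_n/\Gb$ \citep[see][]{Gill1983}. Step 3 is the redistribution of mass to the right of \citet{Efron1967}.

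\begin{proof}
Almost surely the $T_i$ are distinct and differ from all the $C_j$. Fix $n$, condition on the $T_i$, and relabel the sample so that $T_1<\dots<T_n$. The $C_i$ remain i.i.d.\ with survival function $\Gb$. With $T_0=-\infty$, put
\begin{gather*}
g_j=\Gb(T_j)\ge g,\qquad \widehat g_j=\Gb_n(T_j),\qquad \pi_j=g_j/g_{j-1},\\
N_j=\#\{i\ge j:C_i>T_{j-1}\},\qquad B_j=\#\{i\ge j:C_i>T_j\}.
\end{gather*}
Thus $W_j=\delta_j/g_j$ and $\widehat W_j=\delta_j/\widehat g_j$. Exactly $N_j$ of the $Y_i$ exceed $T_{j-1}$, and exactly $B_j$ are at least $T_j$. Those in between are censored, and contribute to \eqref{KM} the factors $(r-1)/r$ for $B_j<r\le N_j$. This product telescopes, so
\begin{equation}\label{rec}
\widehat g_jN_j=\widehat g_{j-1}B_j,\qquad N_{j+1}=B_j-\delta_j\le N_j-\delta_j .
\end{equation}

\emph{Step 1. A martingale bound.} Fix integers $m\le n$ and $k\in[\log n,n]$. For $1\le j\le m$ and $j\le i\le n$, let
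\[
\xi_{j,i}=\ind{N_j\ge k}\,\frac{k\,\widehat g_{j-1}}{N_j\,g_j}\,
\big(\ind{C_i>T_j}-\pi_j\ind{C_i>T_{j-1}}\big),
\]
understood as $0$ if $N_j<k$. Reveal the indicators $\ind{C_i>T_j}$, $i\ge j$, in the lexicographic order of $(j,i)$. The numbers $N_j$ and $\widehat g_{j-1}$ are known before row $j$ begins. Given the past, $\ind{C_i>T_j}$ has mean $\pi_j\ind{C_i>T_{j-1}}$. Hence the $\xi_{j,i}$ are martingale differences. They are bounded by $1/g$, and their conditional variances add up to at most
\[
\sum_{j\le m:\,N_j\ge k}\frac{k^2}{g^2N_j^2}\,N_j(1-\pi_j)
\le\frac k{g^2}\sum_{j\le m}\frac{g_{j-1}-g_j}{g}\le\frac k{g^3}.
\]
On the event $\{N_m=k\}$ we have $N_j\ge k$ for all $j\le m$, and \eqref{rec} gives
\[
\sum_{j,i}\xi_{j,i}
=k\sum_{j\le m}\frac{\widehat g_{j-1}}{g_j}\Big(\frac{B_j}{N_j}-\pi_j\Big)
=k\sum_{j\le m}\Big(\frac{\widehat g_j}{g_j}-\frac{\widehat g_{j-1}}{g_{j-1}}\Big)
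=k\Big(\frac{\widehat g_m}{g_m}-1\Big).
\]
Apply Lemma \ref{l:bern} with $b=g^{-3/2}$, $p=4$ and variance parameter $k$, and sum over the at most $n^2$ pairs $(m,k)$. With $a=5g^{-3/2}$, we obtain
\begin{equation}\label{risk}
\Big|\frac{\widehat g_m}{g_m}-1\Big|\le a\sqrt{\frac{\log n}{N_m}}\qquad\text{for all $m$ with }N_m\ge\log n,
\end{equation}
outside an event of probability at most $2n^{-2}$. This bound does not depend on the $T_i$, so it holds unconditionally. By the Borel--Cantelli lemma, \eqref{risk} holds almost surely for all large $n$. The rest of the proof is deterministic.

\emph{Step 2. Many individuals at risk.} Let $k_0=4a^2\log n$, and let $J$ be the last index with $N_J\ge k_0$. It exists for large $n$, since $N_1=n$. For $j\le J$, \eqref{risk} gives $\widehat g_j\ge g/2$ and
\[
|\widehat W_j-W_j|=\frac{\delta_j}{\widehat g_j}\Big|1-\frac{\widehat g_j}{g_j}\Big|
\le\frac{2a}{g}\,\delta_j\sqrt{\frac{\log n}{N_j}} .
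\]
By \eqref{rec}, the $N_j$ with $\delta_j=1$ are distinct positive integers. Separating $N_j\le v$ from $N_j>v$, we get
\[
\sum_{j\le J}\frac{\alpha_j\delta_j}{\sqrt{N_j}}
\le\sum_{1\le k\le v}\frac1{\sqrt k}+\frac1{\sqrt v}\sum_j\alpha_j\le3\sqrt v .
\]
So the indices $j\le J$ contribute at most $(6a/g)\sqrt{v\log n}$.

\emph{Step 3. Few individuals at risk.} Put $M_j=N_j/\widehat g_{j-1}$. If $B_j>0$, then $\widehat g_j>0$ and \eqref{rec} gives $M_j=B_j/\widehat g_j=\widehat W_j+M_{j+1}$. If $B_j=0$, then $\widehat W_j=M_{j+1}=0$. In both cases $\widehat W_j\le M_j-M_{j+1}$. Likewise $W_j\le(N_j-N_{j+1})/g$. Since $N_{J+1}<k_0$ and $\widehat g_J\ge g/2$,
\[
\sum_{j>J}(\widehat W_j+W_j)\le\frac{N_{J+1}}{\widehat g_J}+\frac{N_{J+1}}g
\le\frac{3k_0}g\le\frac{12a^2}g\sqrt{v\log n}.
\]
The lemma follows with $c=(6a+12a^2)/g$.
\end{proof}

\subsection*{Proof of Proposition \ref{p:bias}}

All limits below are uniform in $x\in\CC$. In \eqref{mean}, the range $|u|>\eta/h$ contributes $o(1)$ by \eqref{tail}. On the remaining range, uniform continuity of $r_\ell$ and dominated convergence give $s_{\ell,\gamma}\to\kappa_\gamma r_\ell$.

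For the second assertion we use the standard fact that a local linear fit reproduces the tangent line. For $\gamma=0,1$, put
\[
e_\gamma=s_{1,\gamma}-\mu\,s_{2,\gamma}-h\mu'\,s_{2,\gamma+1}.
\]
The terms in $\mu'$ cancel in $s_{2,2}e_0-s_{2,1}e_1$, so
\begin{equation}\label{ident}
\Phi(s)-\mu=\frac{s_{2,2}e_0-s_{2,1}e_1}{s_{2,2}s_{2,0}-s_{2,1}^2}
=\Big(\frac1{r_2}+o(1)\Big)e_0+o(1)\,e_1 .
\end{equation}
By \eqref{mean}, \eqref{tail} and the identity $r_1=\mu r_2$,
\[
e_\gamma(x)=\int_{|u|\le\eta/h}K_\gamma(u)\,r_2(x+hu)\,\Delta(x,hu)\,du+o(h^2).
\]
By \eqref{taylor}, the quantity $h^{-\beta}r_2(x+hu)\Delta(x,hu)$ is bounded on this range by a constant times $|u|^\beta$. For each fixed $u$ it tends to $r_2(x)\theta(x)|u|^\beta$. As $\beta+\gamma\le3$, H2 and dominated convergence give
\[
e_\gamma=h^\beta r_2\,\theta\int|u|^\beta K_\gamma(u)\,du+o(h^\beta).
\]
Substitution in \eqref{ident} completes the proof. \qed

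\section{Appendix}

The following is a simple form of Bernstein's inequality for martingales \citep{Freedman1975}. It applies in particular to independent centred variables.

\begin{lemma}\label{l:bern}
Let $n\ge2$, $b>0$, $p>0$ and $v\ge\log n$. Let $(\xi_j)$ be a finite sequence of martingale differences with conditional variances $\sigma_j^2$. If $|\xi_j|\le b$ and $\sum_j\sigma_j^2\le b^2v$, then
\[
\PP\Big(\Big|\sum_j\xi_j\Big|>(p+1)\,b\sqrt{v\log n}\Big)\le2n^{-p}.
\]
\end{lemma}

\begin{proof}
We may assume $b=1$. Let $\lambda=\pm\sqrt{\log n/v}$, so that $|\lambda|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\lambda\xi_j}$ is at most $e^{\lambda^2\sigma_j^2}$. Hence $\E\exp(\lambda\sum_j\xi_j-\lambda^2\sum_j\sigma_j^2)\le1$, and so $\E\exp(\lambda\sum_j\xi_j)\le e^{\lambda^2v}=n$. Apply Markov's inequality at the level $n^{p+1}$ for each sign of $\lambda$.
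\end{proof}

\section{Conclusion}

The rate \eqref{claim} does not hold under the hypotheses of [BO]. For kernels satisfying H6, its stochastic part is correct over the whole range of bandwidths in H1, with no condition on the censoring law beyond \eqref{bounded}. Its bias part must be replaced by $o(h)$, or by the usual local linear term $\kappa_2h^2\mu''/2+o(h^2)$ when $\mu$ is $C^2$. In the latter case \eqref{claim} remains true whenever $nh^5=O(\log n)$. In particular, $h=(\log n/n)^{1/5}$ gives the uniform almost sure rate $(\log n/n)^{2/5}$.

\end{document}
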